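# How Many Bits Can One Analog Neuron Recall?

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider binary-state neural networks with one extra analog unit, which has feedback weight $a$ and is updated once per input symbol. We ask how many bits a word of length $n$ can store in such a network so that any one of them can be retrieved by a query of length $n$. For $|a|\le 1$ and arbitrary real weights, this recall capacity is $O(\log^2 n)$, and it is $O(\log n)$ if $a$ is algebraic. For every $|a|>1$, suitable real weights make it linear. When $a$ is algebraic and all weights lie in $\mathbb Q(a)$, we determine the largest possible order of growth. For $0<|a|<1$ the largest capacity is bounded if $1/|a|$ is a Pisot number, asymptotic to $\log^* n$ if $1/|a|$ is a Salem number, and asymptotic to $\log n/\log\rho$ otherwise. The constant $\rho$ is given explicitly by $a$ and does not depend on the size of the network.

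## I. INTRODUCTION

What a recurrent neural network can compute depends on the numbers it uses. Binary-state networks are finite automata [1]. Saturated-linear units simulate Turing machines with rational weights [2] and go beyond them with real weights [3]. Šíma [4], [5] introduced an intermediate model, a binary-state network with one extra analog unit (NN1A). He described its languages by means of cut languages [6] and showed that, for rational weights, they are context-sensitive but need not be context-free. They are regular if the feedback weight $a$ of the analog unit is the inverse of a Pisot number and all weights lie in $\mathbb Q(a)$ [7]. Later work compared one analog unit with two, using deterministic context-free languages [8], [9].

These results place the model in the Chomsky hierarchy, but they do not say how much usable memory the analog unit provides. After $n$ steps its state may take exponentially many values. The rest of the network sees this state only through finitely many thresholds, and if $|a|<1$, the stored information fades while it is being read. We therefore ask: *how many bits can be written into the analog unit so that each of them can be recalled on demand?*

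In this paper we call this number, for words and queries of length at most $n$, the *recall capacity*. For algebraic $a$ with $|a|\notin\{0,1\}$ and weights in $\mathbb Q(a)$, the answer is given by the table below, in which $\beta$ is whichever of $a$ and $1/a$ has modulus greater than 1. Each entry is an upper bound for every network and is attained by some network.

| $\lvert\beta\rvert$ | leaky unit, $\lvert a\rvert<1$ | expanding unit, $\lvert a\rvert>1$ |
|---|---|---|
| Pisot | $O(1)$ | $O(1)$ |
| Salem | $(1+o(1))\log^* n$ | $\Theta(\log n)$ |
| any other | $(1+o(1))\log n/\log\rho$ | $\Theta(n)$ |

Here $\rho=\log M/\log(M|a|)$, where $M$ is the Mahler measure of $a$. For instance, with rational weights and $a=2/3$, a network can recall about $1.505\log_2 n$ bits, and no number of binary neurons improves this constant.

For arbitrary real weights we find a threshold at $|a|=1$. The capacity is $O(\log^2 n)$ whenever $|a|\le1$, whereas it can be linear for every $|a|>1$. If $a$ is algebraic and $0<|a|<1$, the largest order over all real choices of the other weights is $\Theta(\log n)$. Real and expanding feedback weights were both proposed for further study in [5].

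The closest earlier tool is [9, Lemma 1], which partitions the analog domain into exponentially many intervals that determine the next $n$ steps on all inputs. We show that for a single input and a leaky unit, quasi-polynomially many intervals suffice. For the iterates of one injective piecewise contraction, itineraries have at most linear complexity [10]; our maps are not injective and vary with the input. Tracking intervals through the orbits of their endpoints goes back to Hofbauer [11]. Recall capacity is the VC dimension of the prefix–suffix matrix of a language, a quantity familiar from one-way communication [12]. It differs from the statistical memory capacities of recurrent networks, as in [13], because it is a worst-case notion and retrieval may take many adaptive steps.

Section II defines the model and the capacity. Section III prepares the arithmetic estimates. Sections IV and V prove the upper and lower bounds for a leaky unit, which are the main results. Section VI treats the remaining feedback weights and specializes the results to rational weights. Section VII concludes with open problems.

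## II. NEURAL ACCEPTORS AND THEIR RECALL CAPACITY

We use the model and the input protocol of [5], allowing real weights. An NN1A consists of finitely many threshold gates and one analog unit. The analog unit has a state in $[0,1]$, initially 0, the activation function $\sigma_L(\xi)=\min(1,\max(0,\xi))$, and a self-loop of weight $a$. Each input symbol is clamped on the input neurons during one round of a fixed update schedule. The analog unit is updated once, at the end of the round. After the last round, a binary output neuron signals acceptance.

A *finite automaton with a register* (FAR) [4] has a finite state set $Q$, a start state, a set of accepting states, and a register $z\in[0,1]$ with initial value $z_0$. The domain $[0,1]$ is partitioned into finitely many intervals $I_r$, possibly degenerate. On a symbol $x$, the automaton makes the transition
$$(q,z)\longmapsto\bigl(\delta_r(q,x),\ \sigma_L(az+\Delta_r(q,x))\bigr)\qquad\text{if } z\in I_r. \tag{1}$$
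Let $B$ be the set of shifts $\Delta_r(q,x)$, and let $C\supseteq\{0,1\}$ be the set of interval endpoints. The *parameters* are the multiplier $a$, the value $z_0$, and the elements of $B\cup C$.

The two models are equivalent [4], [5]. We repeat the argument to check that it preserves the multiplier and the field.

**Lemma 1:** Let $\mathbb F\subseteq\mathbb R$ be a field and $a\in\mathbb F$. A language is accepted by an NN1A with weights in $\mathbb F$ and feedback weight $a$ iff it is accepted by a FAR with parameters in $\mathbb F$ and multiplier $a$.

*Proof:* Given a network, let $Q$ consist of its vectors of binary states. Within a round, every gate either ignores the analog state $z$ or compares it with one of finitely many elements of $\mathbb F$. These elements define a partition of $[0,1]$ for which a round has the form (1).

Given a FAR, first arrange $z_0=0$ by adding a start state that imitates the first transition, with $az_0$ added to its shifts. Then use three layers. The first tests $z\ge c$ and $z\le c$ for all $c\in C$. The second has a conjunction gate for each triple $(r,q,x)$. The third consists of gates for the next state, the output gate, and the analog unit, which receives the weight $\Delta_r(q,x)$ from gate $(r,q,x)$. ∎

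The *recall capacity* $\operatorname{rec}_L(n)$ of a language $L$ is the largest $m$ for which there are words $u_x$, for $x\in\{-1,1\}^m$, and queries $v_1,\dots,v_m$, all of length at most $n$, such that
$$u_xv_i\in L\iff x_i=1\qquad\text{for all }x\text{ and }i. \tag{2}$$
The capacity of a network or automaton is that of its language, and we omit the subscript. The function is nondecreasing. Since the words $u_x$ are distinct, it is always $O(n)$.

Logarithms are binary, and $\log^* n$ is the number of applications of $\log$ that bring $n$ to at most 1. Implied constants may depend on the automaton and its parameters, but not on the input or on $n$. For $0<|a|<1$, the *depth* of $\varepsilon>0$ is
$$\lambda(\varepsilon)=\log\varepsilon/\log|a|,$$
so that $\lambda(|a|^t)=t$.

## III. POLYNOMIALS WITH BOUNDED DIGITS

For a real $\beta$ with $|\beta|>1$, let
$$S_s(K)=\Bigl\{\sum_{i<s}b_i\beta^i\ \Bigm|\ b_i\in\mathbb Z,\ |b_i|\le K\Bigr\}.$$
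In this section $\beta$ is algebraic of degree $d$, with conjugates $\beta=\beta_1,\dots,\beta_d$. Its primitive minimal polynomial $f\in\mathbb Z[X]$ has leading coefficient $f_d>0$, and its Mahler measure is $M=f_d\prod_j\max(1,|\beta_j|)$. The numbers $\beta$ and $1/\beta$ have the same Mahler measure. Put
$$W_j(s)=\sum_{i<s}|\beta_j|^i,\qquad \eta(s)=f_d^{-s}\prod_{j\ge2}W_j(s)^{-1},\qquad \mu=M/|\beta|.$$

An algebraic integer greater than 1 is a *Pisot number* if its other conjugates lie in the open unit disc. It is a *Salem number* if they lie in the closed unit disc and at least one lies on the circle. If $\nu$ conjugates of $\beta$ lie on the unit circle, then
$$\eta(s)=\Theta(\mu^{-s}s^{-\nu}). \tag{3}$$
Thus $\eta(s)=\Theta(1)$ if $|\beta|$ is Pisot, $\eta(s)=\Theta(s^{-\nu})$ with $\nu>0$ if $|\beta|$ is Salem, and $\mu>1$ in all other cases.

Part (i) of the next lemma is Garsia's separation argument [14]. Density of such sets without a degree bound is studied in [15], [16]. We need a rate that matches (i), but we can afford large digits.

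**Lemma 2:**

(i) For $K\ge1$, every nonzero element of $S_s(K)$ has modulus at least $K^{1-d}\eta(s)$. Consequently, every nonzero sum $\sum_{i\le s}g_i\beta^i$ with digits from a fixed finite subset of $\mathbb Q(\beta)$ has modulus $\Omega(\eta(s))$.

(ii) There are $K$ and $\kappa$ such that, for all $s\ge d$, every $y\in[-1,1]$ is within $\kappa\eta(s)$ of $S_s(K)$.

*Proof:* (i) Let $P\in\mathbb Z[X]$ have degree less than $s$ and coefficients bounded by $K$, with $P(\beta)\ne0$. The resultant $f_d^{\deg P}\prod_jP(\beta_j)$ is a nonzero integer, and $|P(\beta_j)|\le KW_j(s)$. This proves the first claim. A sum of the second kind, multiplied by a fixed integer, lies in $S_{s+d}(K')$ for a fixed $K'$. Now use (3).

(ii) Embed $\mathbb Q(\beta)$ by its conjugates, $\gamma\mapsto(\gamma_1,\dots,\gamma_d)$, into the Minkowski space $V\cong\mathbb R^d$. For $s\ge d$, the group $\mathcal M_s=\sum_{i<s}\mathbb Z\beta^i$ is a lattice in $V$. We have $f_d\beta^s\in\mathcal M_s$. By Gauss's lemma, $k\beta^s\in\mathcal M_s$ with $k\in\mathbb Z$ implies $f_d\mid k$. Hence $[\mathcal M_{s+1}:\mathcal M_s]=f_d$, and $\mathcal M_s$ has covolume $\Theta(f_d^{-s})$. Minkowski's theorem gives a nonzero $\alpha\in\mathcal M_s$ with
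$$|\alpha_1|=O(\eta(s)),\qquad|\alpha_j|\le W_j(s)\quad(j\ge2).$$

Multiplication by $f_d\beta$ maps $\mathcal M_s$ into itself, so $\alpha\,\mathbb Z[f_d\beta]\subseteq\mathcal M_s$. The ring $\mathbb Z[f_d\beta]$ is a fixed lattice in $V$. It therefore contains a point $\xi$ at bounded distance from $(y/\alpha_1,0,\dots,0)$. Then $\gamma=\alpha\xi\in\mathcal M_s$ satisfies
$$|\gamma_1-y|=O(\eta(s)),\qquad|\gamma_j|=O(W_j(s))\quad(1\le j\le d). \tag{4}$$

It remains to write $\gamma$ with bounded digits. The polynomial
$$R_j(X)=\frac{f(X)}{X-\beta_j}\sum_{i=0}^{s-d}\Bigl(\frac{|\beta_j|}{\beta_j}\Bigr)^iX^i$$
has degree less than $s$ and bounded coefficients. It vanishes at the conjugates other than $\beta_j$, and
$$|R_j(\beta_j)|=|f'(\beta_j)|\,W_j(s-d+1)=\Omega(W_j(s)).$$
By (4), the polynomial $H=\sum_j\gamma_jR_j/R_j(\beta_j)$ has bounded coefficients. It is real, since its nonreal terms come in conjugate pairs, and $H(\beta_j)=\gamma_j$ for all $j$.

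Choose $P_0\in\mathbb Z[X]$ of degree less than $s$ with $P_0(\beta)=\gamma$. Then $P_0-H=fG$ for a real polynomial $G$. Round the coefficients of $G$ to the nearest integers, obtaining $\widetilde G$. The integer polynomial
$$P_0-f\widetilde G=H+f\,(G-\widetilde G)$$
has degree less than $s$, bounded coefficients, and value $\gamma$ at $\beta$. ∎

## IV. UPPER BOUNDS FOR A LEAKY UNIT

In this section $0<|a|<1$ and $\beta=1/a$. By Lemma 1 we may work with a FAR. We add to $C$ all $z\in[0,1]$ such that $az+b\in\{0,1\}$ for some $b\in B$, and call the components of $[0,1]\setminus C$ *gaps*. On a gap, each transition (1) acts on the register either as $z\mapsto az+b$ or as a constant.

Fix a state $q$ and a word $v$ with $|v|\le n$. We define a forest of *fragments*, each consisting of a state and an open subinterval of a gap. The roots, at time 0, are the gaps with state $q$. A fragment at time $t$ is a leaf if $t=|v|$ or if the next symbol acts on it as a constant. Otherwise its image is an open interval. Removing the points of $C$ from this image leaves the children of the fragment, at time $t+1$ and in the new state. If some point is removed, we speak of a *cut* at time $t+1$.

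Let $\ell(n)$ be the largest number of leaves, over all $q$ and all $v$ with $|v|\le n$.

**Lemma 3:** $\operatorname{rec}(n)\le\log\ell(n)+O(\log\log(4\ell(n)))$.

*Proof:* Pulled back to time 0, the leaves are disjoint open intervals that cover all but at most $\ell(n)+1$ points of $[0,1]$. Acceptance of $v$ from $(q,z)$ is constant on each of them. Hence $m$ queries produce at most $|Q|(2m(\ell(n)+1)+1)$ different answer vectors. By (2), this number is at least $2^m$. ∎

An image at time $t$ has length at most $|a|^t$. Fix $t_0$ such that $|a|^{t_0}$ is at most the length of every gap, and call the cuts after time $t_0$ *late*. A late cut produces exactly two children. There are only $O(1)$ fragments up to time $t_0$.

Define the set of *offsets of degree* $s\ge1$ by
$$E_s=\Bigl\{\,\bigl|a^sc+\textstyle\sum_{i<s}b_ia^i-c'\bigr|\ \Bigm|\ c,c'\in C,\ b_i\in B\Bigr\}\setminus\{0\}.$$
Consider consecutive late cuts on one branch, at a point $c$ at time $t$ and at a point $c'$ at time $t+s$. The interval being cut at time $t+s$ has the image of $c$ as an endpoint, and it contains $c'$. We call the child between these two points *inner* and the other child *outer*. Thus
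$$\text{the length of the inner child lies in }E_s\text{ and is at most }|a|^{t+s}. \tag{5}$$

For algebraic $a$ with $\mu>1$, put
$$\rho=1+\frac{\log|\beta|}{\log\mu}=\frac{\log M}{\log(M|a|)}. \tag{6}$$

**Theorem 1:** Let $a$ be algebraic with $0<|a|<1$. Every NN1A with feedback weight $a$ and weights in $\mathbb Q(a)$ satisfies

1. $\operatorname{rec}(n)=O(1)$ if $1/|a|$ is a Pisot number,
2. $\operatorname{rec}(n)\le(1+o(1))\log^*n$ if $1/|a|$ is a Salem number,
3. $\operatorname{rec}(n)\le(1+o(1))\log n/\log\rho$ otherwise.

*Proof:* Multiplying an offset by $|\beta|^s$ and applying Lemma 2(i), we see that the elements of $E_s$ are $\Omega(|a|^s\eta(s))$. By (5), consecutive late cuts at times $t$ and $t+s$ therefore satisfy
$$\eta(s)=O(|a|^t). \tag{7}$$
Let $h$ be the largest number of late cuts on a branch. Then $\ell(n)=O(2^h)$, so by Lemma 3 it suffices to bound $h$. We combine (3) with (7).

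In the Pisot case $t$ is bounded, and hence so is $h$.

In the Salem case there is $\varepsilon>0$ such that $s\ge2^{\varepsilon t}$ for large $t$. The rescaled cut times $\tau=\varepsilon t/2$ then satisfy $\tau'\ge(\varepsilon/2)4^\tau\ge2^\tau$ once $\tau$ is large. Hence $h\le\log^*n+O(1)$.

In the last case, for every $\mu'>\mu$ we have $s\ge t\log|\beta|/\log\mu'-O(1)$. So for every $\rho'\in(1,\rho)$ and all large $t$ we have $t+s\ge\rho't$. Hence $h\le(1+o(1))\log n/\log\rho$. ∎

With real weights, offsets can be far smaller than Lemma 2 allows, and (7) fails. We show instead that offsets occur at only a few different depths. A related principle, that very small linear forms in one real parameter must be dependent, appears in the argument of Solomyak and Shmerkin in [17, Theorem 1.6].

For an integer $s\ge1$, call an interval $[is,(i+1)s)$ with $i\in\mathbb Z$ an *occupied $s$-window* if it contains the depth of an offset of degree less than $2s$.

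**Lemma 4:** For arbitrary real parameters with $0<|a|<1$, there are $O(\log 2s)$ occupied $s$-windows. If $a$ is algebraic, there are $O(1)$.

*Proof:* Fix an integer $k$ with $|a|^k\le1/3$. List the occupied windows in increasing order, keep every $(k+1)$th, and choose one offset for each window kept. We obtain offsets $\varepsilon_1>\dots>\varepsilon_N$ whose consecutive depths differ by at least $ks$. It suffices to bound $N$.

Order the $Ns$ numbers $a^{ki}\varepsilon_r$, where $1\le r\le N$ and $0\le i<s$, first by $r$ and then by $i$. Each has at most a third of the modulus of its predecessor. Their $2^{Ns}$ subset sums are therefore distinct.

Let $\Gamma=B\cup C$. Each $\varepsilon_r$ has the form $\sum_{\theta\in\Gamma}\theta P_\theta(a)$, where the $P_\theta$ have degree less than $2s$ and coefficients in $\{-1,0,1\}$. Every subset sum thus has the same form, with integer polynomials of degree less than $s'=(k+2)s$ and coefficients bounded by $Ns$. Counting these polynomials gives
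$$2^{Ns}\le(2Ns+1)^{(k+2)s|\Gamma|},$$
and so $N=O(\log2s)$.

If $a$ is algebraic, we count values instead of polynomials. Each $\beta^{s'-1}P_\theta(a)$ lies in $S_{s'}(Ns)$. The elements of this set have modulus at most $NsW_1(s')$, and by Lemma 2(i) they are at least $(2Ns)^{1-d}\eta(s')$ apart. There are therefore at most $(Ns)^d2^{O(s)}$ of them. It follows that $Ns=O(s+\log(2Ns))$, and so $N=O(1)$. ∎

**Theorem 2:** Every NN1A with real weights and feedback weight $0<|a|<1$ satisfies $\operatorname{rec}(n)=O(\log^2n)$. If $a$ is algebraic, then $\operatorname{rec}(n)=O(\log n)$.

*Proof:* For each integer $j$ with $0\le j\le\log n$, place a *mark of level $j$* at the left endpoint of every occupied $2^j$-window. Marks of different levels are counted separately. By Lemma 4, the total number $\Phi_0$ of marks is $O(\log^2n)$, and it is $O(\log n)$ for algebraic $a$. For a fragment $J$ of length $|J|$, let $\Phi(J)$ be the number of marks strictly to the right of $\lambda(|J|)$.

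We claim that a fragment $J$ created by a late cut has at most $16^{\Phi(J)}$ leaves in its subtree. This gives $\ell(n)=O(16^{\Phi_0})$, and the theorem then follows from Lemma 3.

We prove the claim by induction on $\Phi(J)$. Starting from $J$, follow the outer child at every cut until a leaf is reached. Suppose the cuts occur $T_1<T_2<\cdots$ steps after the creation of $J$, with inner children $J_1,J_2,\dots$ Put $T_0=0$ and
$$s_r=T_r-T_{r-1},\qquad\lambda_0=\lambda(|J|),\qquad\lambda_r=\lambda(|J_r|).$$
By (5) we have $|J_r|\in E_{s_r}$, and contraction gives $\lambda_r\ge\lambda_0+T_r$.

Let $\lfloor\log s_r\rfloor\le j\le\lfloor\log T_r\rfloor$. The $2^j$-window containing $\lambda_r$ is occupied, because $s_r<2^{j+1}$. Its left endpoint lies in $(\lambda_0,\lambda_r]$, because $2^j\le T_r$. The number of marks in $(\lambda_0,\lambda_r]$ is the *drop* $D_r=\Phi(J)-\Phi(J_r)$. Hence
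$$D_r\ge\lfloor\log T_r\rfloor-\lfloor\log s_r\rfloor+1\ge1. \tag{8}$$

Fix an integer $h\ge1$ and consider the indices $r$ with $D_r\le h$. Their intervals $(\lambda_0,\lambda_r]$ are nested, so together they contain at most $h$ marks. Each contains a mark of level $\lfloor\log T_r\rfloor$. Thus $\lfloor\log T_r\rfloor$ takes at most $h$ values on these indices.

For one such value $i$, inequality (8) gives $s_r\ge2^{i+1-h}$, while the corresponding $s_r$ sum to less than $2^{i+1}$. So at most $2^h$ of the indices share the value $i$. In total, at most $h2^h\le4^h$ indices have $D_r\le h$.

If there is no inner child, $J$ has one leaf. Otherwise $\Phi(J)\ge1$, and by induction the number of leaves is at most
$$1+\sum_r16^{\Phi(J)-D_r}\le1+16^{\Phi(J)}\sum_{h\ge1}4^h16^{-h}=1+\tfrac13\,16^{\Phi(J)}\le16^{\Phi(J)}.\qquad∎$$

## V. LOWER BOUNDS FOR A LEAKY UNIT

We keep the assumptions $0<|a|<1$ and $\beta=1/a$. One two-state automaton gives all the lower bounds. It reads the stored bits in order of significance and cancels each one before reading the next, as in the greedy decoding of a superincreasing sum.

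Let $D=-D$ be a finite set of real digits that contains all integers of modulus at most $|\beta|$. The automaton $A(a,D)$ has alphabet $D\cup\{?\}$, a state $\sigma\in\{-1,1\}$, and a register $z$. It starts at $(\sigma,z)=(1,0)$ and accepts when $\sigma=1$. Its transitions are
$$b\in D:\ (\sigma,z)\mapsto(\sigma,\,az+\sigma b),\qquad\qquad ?:\ (\sigma,z)\mapsto(\operatorname{sgn}z,\,az),$$
where $\operatorname{sgn}0=1$.

The register stays in $[-R,R]$ for any integer $R\ge\max D/(1-|a|)$. The substitution $z\mapsto(z+R)/(2R)$ turns the automaton into a FAR with multiplier $a$, whose parameters lie in the field generated by $a$ and $D$. By Lemma 1, it is realized by an NN1A over that field.

For $w=b_{s-1}\dots b_0\in D^*$, write $[w]=\sum_{i<s}b_ia^i$, and let $\bar w$ be the word with all digits negated.

**Lemma 5:** Let $w_1,\dots,w_m\in D^*$ have odd lengths. Put $t_i=\sum_{k\le i}(|w_k|+1)$ and $\gamma_i=\beta^{t_i}[w_i]$. Suppose that $0<\gamma_1\le1/2$ and $0<\gamma_{i+1}\le\gamma_i/3$ for $i<m$. Then $A(a,D)$ satisfies $\operatorname{rec}(n)\ge m$ for
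$$n\ge\max\bigl(t_m,\ \lambda(\gamma_m/3)+2\bigr).$$

*Proof:* Given $y\in[-1,1]$, repeatedly round to the nearest integer and multiply the remainder by $\beta$. The first $t+1$ integers obtained lie in $D$, and in reverse order they form a word $u$ with $|[u]-y|\le|a|^t/2$. Hence for every $x\in\{-1,1\}^m$ there is a word $u_x$ of length at most $n$ with
$$[u_x]=\sum_{k=1}^mx_k\gamma_k+e_x,\qquad|e_x|\le\gamma_m/3.$$
Let $v_i={?}\,\bar w_1\,{?}\,\bar w_2\cdots{?}\,\bar w_{i-1}\,{?}$, a word of length $t_{i-1}+1\le n$, where $t_0=0$.

We show by induction on $i$ that just before the last symbol of $u_xv_i$ the register equals
$$a^{t_{i-1}}\Bigl(\sum_{k\ge i}x_k\gamma_k+e_x\Bigr). \tag{9}$$
This is clear for $i=1$. Since $t_{i-1}$ is even and $\sum_{k>i}\gamma_k+|e_x|<\gamma_i$, the sign of (9) is $x_i$. The symbol $?$ therefore sets $\sigma=x_i$, which proves (2) for this $i$. The block $?\,\bar w_i$ multiplies (9) by $a^{t_i-t_{i-1}}$ and subtracts $x_i[w_i]=a^{t_i}x_i\gamma_i$. This gives (9) for $i+1$. ∎

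**Theorem 3:** Let $0<|a|<1$. There is an NN1A with feedback weight $a$ and

1. weights in $\mathbb Q(a)$ and $\operatorname{rec}(n)\ge\log^*n-O(1)$, if $1/|a|$ is a Salem number;
2. weights in $\mathbb Q(a)$ and $\operatorname{rec}(n)\ge\log n/\log\rho-O(1)$, if $1/|a|$ is algebraic and neither Pisot nor Salem;
3. real weights and $\operatorname{rec}(n)\ge\log n/\log3-O(1)$, for any such real $a$.

*Proof:* For the first two claims, take $K\ge|\beta|$ and $\kappa$ as in Lemma 2(ii), and let $D$ consist of the integers of modulus at most $K$. We choose the words $w_i$ successively. Let $s_i$ be the least odd $s\ge d$ with
$$\kappa\eta(s)\le\tfrac12\,6^{-i}a^{t_{i-1}+2}. \tag{10}$$
It exists because $\eta(s)\to0$. By Lemma 2(ii), some $g\in S_{s_i}(K)$ is within the right-hand side of (10) of $\frac32\,6^{-i}a^{t_{i-1}+2}$. Reversing its digits gives a word $w_i$ of length $s_i$ with $[w_i]=a^{s_i-1}g$. Then
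$$\gamma_i=\beta^{t_{i-1}+2}g\in[6^{-i},\,2\cdot6^{-i}].$$
Thus Lemma 5 applies, and $\lambda(\gamma_m/3)=O(m)$. It remains to estimate $t_m$.

In the Salem case $\eta(s)=O(1/s)$. Since $i\le t_{i-1}+1$, condition (10) gives $t_i\le2^{K't_{i-1}}$ for $i\ge2$ and a constant $K'$. The numbers $\tau_i=2K't_i$ satisfy $\tau_i\le2K'2^{\tau_{i-1}/2}\le2^{\tau_{i-1}}$ for large $i$. Hence $\log^*t_m\le m+O(1)$, which proves the first claim.

If $\mu>1$, then $\eta(s)=O(\mu^{-s})$. By (6) and (10), we get $t_i\le\rho t_{i-1}+O(i)$. Hence $t_m=O(\rho^m)$, which proves the second claim.

For the third claim, choose an even $e\ge2$ with $a^e\le1/6$, and put
$$e_k=3^ke,\qquad\theta=\sum_{k\ge1}a^{e_k}.$$
Let $D$ consist of $\pm\theta$ and the integers of modulus at most $|\beta|$. Let $w_i$ have length $e_i+1$, with last digit $\theta$, digit $-1$ in the positions of weights $a^{e_1},\dots,a^{e_i}$, and zeros elsewhere. Then $[w_i]=\sum_{k>i}a^{e_k}$, and so
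$$a^{h_i}\le\gamma_i\le2a^{h_i},\qquad\text{where }h_i=e_{i+1}-t_i\text{ is even}.$$
We have $h_0=e_1$ and $h_i-h_{i-1}=e_i-2\ge e$. Hence Lemma 5 applies, and both $t_m$ and $\lambda(\gamma_m/3)$ are $O(3^m)$. ∎

**Example 1:** Consider networks with weights in $\mathbb Q(a)$. For $a=1/2$, or the inverse golden ratio, the capacity is bounded. If $1/a\approx1.722$ is the Salem root of $X^4-X^3-X^2-X+1$, the largest capacity is asymptotic to $\log^*n$. For $a=2/3$ and $a=9/10$ it is approximately $1.505\log n$ and $14.8\log n$, respectively.

**Example 2:** Recall capacity can be exponentially smaller than the memory needed to simulate the network deterministically in one pass. In case 2 of Theorem 3, words of length $n+1$ produce $2^{\Omega(n)}$ register values in $[-1,1]$ that are at least $2|a|^n$ apart. For two such values $z$ and $z'$, Lemma 2(ii) supplies a word $w$ of even length $s=O(n)$ such that $\beta^s[w]$ differs from $-(z+z')/2$ by less than $|a|^n$. The suffix $w\,?$ distinguishes them. So the network keeps exponentially many histories apart, although it can recall only $O(\log n)$ bits individually.

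## VI. OTHER FEEDBACK WEIGHTS AND THE RATIONAL CASE

For $|a|>1$ we put $\beta=a$. Stored information now grows without help from the query, and the limiting factor is how much can be written.

**Theorem 4:** An NN1A with feedback weight $a\in\{-1,0,1\}$ has capacity $O(\log n)$ for real weights and $O(1)$ for rational weights. If $|a|>1$ and all weights lie in $\mathbb Q(a)$, the capacity is $O(1)$ when $|a|$ is a Pisot number and $O(\log n)$ when $|a|$ is a Salem number.

*Proof:* Let $Z_n$ be the set of register values reached by words of length at most $n$. Then $2^{\operatorname{rec}(n)}\le|Q|\,|Z_n|$. Going back to the last saturation, or to the start, we can write each element of $Z_n$ as
$$a^sz'+\sum_{i<s}b_ia^i,\qquad s\le n,\quad z'\in\{0,1,z_0\},\quad b_i\in B.$$
For $a\in\{-1,0,1\}$ there are $n^{O(1)}$ such numbers. If the parameters are rational, these numbers have a common denominator, so $|Z_n|=O(1)$.

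For algebraic $|a|>1$, Lemma 2(i) shows that the elements of $Z_n\subseteq[0,1]$ are $\Omega(\eta(n))$ apart. Hence $|Z_n|=O(1/\eta(n))$, and (3) completes the proof. ∎

**Theorem 5:** Let $|a|>1$. There is an NN1A with feedback weight $a$ and

1. weights in $\mathbb Q(a)$ and capacity $\Omega(\log n)$, if $|a|$ is a Salem number;
2. weights in $\mathbb Q(a)$ and capacity $\Omega(n)$, if $|a|$ is algebraic and neither Pisot nor Salem;
3. real weights and capacity $\Omega(n)$, for any such real $a$.

*Proof:* Let $D$ be a finite set of digits, and let $G$ be the set of integers of modulus at most $|a|+1$. Consider an automaton whose register starts at 0 and saturates at $\pm R$, where $R\ge\max_{b\in D}|b|/(|a|-1)$ is a positive integer. A digit $b\in D$ acts as $z\mapsto az+b$. For $g\in G$, a symbol $\#_g$ acts as $z\mapsto az-\lfloor az+1/2\rfloor$, and it leads to the accepting state iff $\lfloor az+1/2\rfloor=g$. After rescaling, this is a FAR over the field generated by $a$ and $D$.

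If $w\in D^*$ and $|[w]|\le1$, then backward induction shows that all prefixes of $w$ have values in $[-R,R]$. Reading $w$ therefore leaves $[w]$ in the register.

Suppose that words of length at most $n$ produce $N$ values in $[-1,1]$ that are at least $|a|^{-h}$ apart, for an integer $h\ge1$. The queries $(\#_g)^i$, with $g\in G$ and $1\le i\le h$, distinguish these values. Indeed, equal answers for $z$ and $z'$ mean that the same integers are subtracted for $h$ steps, which forces $|a|^h|z-z'|<1$.

The Sauer–Shelah lemma [18], [19] states that any family of more than $\sum_{i<m}\binom Li$ binary vectors of length $L$ realizes all patterns on some $m$ coordinates. Applying it with $L=|G|h$, we obtain, as $h\to\infty$,
$$\log N=\Omega(h)\ \Longrightarrow\ \operatorname{rec}(\max(n,h))=\Omega(h). \tag{11}$$

For the first two claims, use the digits of Lemma 2(ii) to approximate a grid of spacing $3\kappa\eta(n)$ in $[-1/2,1/2]$. For large $n$ this gives $N=\Omega(1/\eta(n))$ values in $[-1,1]$ that are at least $\kappa\eta(n)$ apart. We may take $h=\Theta(\log(1/\eta(n)))=O(n)$. The claims follow from (3), (11) and monotonicity.

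For the third claim, fix integers $k$ and $K$ with $|a|^k\ge2$ and $K\ge(|a|+3)/2$. For $\theta\in[0,1]$, let $D$ consist of the numbers $g$ and $g+\theta$ with $g\in\mathbb Z$ and $|g|\le K$. Let $n=km$. Given $x\in\{0,1\}^m$, form a word of length $n$ that carries $\theta x_i$ in the position of weight $a^{ki}$, for $0\le i<m$. Choose the integer parts of its digits successively so that the register stays in $[-1/2,1/2]$.

The values for two different vectors $x$ differ by $\theta U+V$. Here $V\in S_n(2K)$, and $U$ is one of at most $3^m$ sums $\sum_{i<m}\epsilon_ia^{ki}$ with $\epsilon_i\in\{-1,0,1\}$ not all zero. In particular, $|U|\ge1$. The set of $\theta$ for which some such pair satisfies $|\theta U+V|<(24K+6)^{-n}$ has measure at most
$$3^n(4K+1)^n\cdot2\,(24K+6)^{-n}=2^{1-n}.$$
By the Borel–Cantelli lemma, some $\theta$ avoids these sets for all large $n$. For this $\theta$, (11) applies with $N=2^m$ and $h=\Theta(n)$. ∎

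We finally specialize to the original model of [5].

**Theorem 6:** Let $a=p/q$ in lowest terms, with $q\ge1$, and consider NN1As with rational weights and feedback weight $a$.

1. If $q=1$ or $|p|=1$, every such network has bounded capacity.
2. If $1<|p|<q$, every such network satisfies
$$\operatorname{rec}(n)\le(1+o(1))\,\frac{\log n}{\log(\log q/\log|p|)},$$
and one of them attains this bound asymptotically.
3. If $|p|>q>1$, one of them has capacity $\Theta(n)$. Its language is not accepted by any NN1A whose feedback weight has modulus at most 1, even with real weights.

*Proof:* The Mahler measure of a nonzero $p/q$ is $\max(|p|,q)$. The rational Pisot numbers are the integers greater than 1, and no Salem number is rational. Apply Theorems 1–5. ∎

## VII. CONCLUSION

We have determined the largest order of the recall capacity of an NN1A for every algebraic feedback weight $a$, with weights in $\mathbb Q(a)$. For a leaky unit of unbounded capacity we have also found the leading constant. Reading a bit from such a unit requires cancelling the previous bit with high precision, and the remaining bits fade in the meantime. Each bit thus multiplies the elapsed time by $\rho$, or exponentiates it when $1/|a|$ is a Salem number. Even arbitrary real weights cannot lift a leaky unit above $O(\log^2n)$ bits.

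For transcendental $a$ with $|a|<1$ and real weights, our bounds leave a gap between $\log n$ and $\log^2n$. The extra logarithm comes only from Lemma 4, and we do not know whether it is necessary. It also remains to determine the capacity of several leaky units that interact only through binary neurons, where the fragments of Section IV become boxes.
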